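# Exact and Approximate Complexity of Multiagent Stochastic Shortest Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

The multiagent stochastic shortest path (MSSP) problem asks for the least expected time until the first of $k$ agents arrives at a target in a Markov decision process. It is known to be PSPACE-hard for coordinated agents and NP-hard for autonomous agents. We prove that the coordinated problem is EXPTIME-complete, even if we only need to distinguish value at most $2$ from value at least $2^{N^{1-\delta}}$ on instances of size $N$. The autonomous problem is undecidable for two agents. Nevertheless, polynomially many memory states suffice for near-optimal autonomous strategies, and approximating the autonomous value is NP-complete.

## 1 Introduction

When a delivery is urgent and travel times are random, it may pay to send several copies along different routes. Jonáš, Kučera, Kůr, Mačák, and Řehák [16] formalized this as the *Multiagent Stochastic Shortest Path (MSSP)* problem. Here $k$ agents move in an explicitly given Markov decision process (MDP), and the cost is the expected time of the earliest arrival. *Coordinated* agents obey one controller that sees all of them. *Autonomous* agents see only their own histories.

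The agents never affect each other's movement, yet their choices can interact strongly. As an example, fix a small $q>0$ and let two agents choose between routes $1$ and $2$. Route $j$ takes one step, except that with probability $q^j$ it incurs a geometrically distributed delay with mean $q^{-2j-1}$. If the agents take different routes, the expected time of the earliest arrival is at most $1+q^3q^{-3}=2$. If they take the same route, it is at least $1/(2q)$. Thus, the objective itself can test whether two choices are equal.

The main results of [16] place the coordinated problem between PSPACE and EXPTIME, and show that the autonomous problem is NP-hard for two agents. They leave open the exact complexity of the former, the decidability of the latter, and the approximability of both. We answer these questions.

**Our Contribution.** Let $N$ be the size of the instance, and fix $\delta\in(0,1)$. The last column below applies to every approximation ratio between $1+1/\mathrm{poly}(N)$ and $2^{N^{1-\delta}}$.

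| Setting | Exact problem in [16] | Exact problem here | Approximation here |
|---|---|---|---|
| Coordinated | PSPACE-hard, in EXPTIME | EXPTIME-complete | EXPTIME-complete |
| Autonomous | NP-hard | $\Pi^0_1$-complete (undecidable) | NP-complete |

For *Coordinated MSSP*, our main theorem (Theorem 1) raises the lower bound from PSPACE to EXPTIME and replaces an exact threshold by an almost maximal gap. It holds even if all agents share one initial state and one target, and all randomness comes from fair coins. We also prove, without complexity assumptions, that the running time $N^{O(k)}$ of the algorithm in [16] is optimal up to the constant in the exponent (Theorem 2).

For *Autonomous MSSP*, two agents already make the problem undecidable, and optimal profiles may need infinite memory (Theorem 3). Approximation is NP-hard (Theorem 4). However, ratio $1+\varepsilon$ is always achieved by a profile of size polynomial in $N$ and $1/\varepsilon$, and approximation belongs to NP for any number of agents (Theorem 5).

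**Related Work.** The closest work is [16], and we know of no later bounds for MSSP. Its PSPACE-hardness proof tests constraints by adjusting survival probabilities in consecutive blocks of steps. Our Lemma 4 extends this idea to arbitrary discounted pairwise costs.

EXPTIME-hardness is known for approximating succinctly represented MDPs [17] and for solving MDPs exactly over a horizon written in binary [4]. Those models have interacting state variables or an explicit deadline, and MSSP has neither. Our main reduction starts from the theorem of Fortnow and Lund [13] that EXPTIME has public-coin interactive proofs with polynomial-space, exponential-time verifiers. Proof systems were used for the inapproximability of stochastic optimization in [9]. Unconditional $N^{\Omega(k)}$ bounds for games go back to [1].

Decentralized MDPs with independent transitions and observations are NP-complete over polynomial horizons [5, 14]. Discounted planning without observations is undecidable [19], and exact comparison in non-rectangular robust MDPs has recently been shown co-r.e.-complete [21]. In our reduction each agent observes its own state, and a penalty forces it to ignore that state. Encoding Post's correspondence problem by numerical expansions is classical [6, 11]. Our upper bound combines occupation measures [2] with the replacement of deadlines by Erlang-like random times [3].

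## 2 Preliminaries

We follow the model of [16]. We write $[\mathcal P]$ for $1$ if the statement or event $\mathcal P$ holds, and for $0$ otherwise.

**MDPs and Instances.** An MDP has finitely many states and actions. Each state $s$ has at least one *enabled* action $a$, and each such action determines a rational distribution $P(s,a,\cdot)$ on states. An *instance* consists of an MDP and, for each of $k$ agents, a nonempty target set $T_i$ and an initial state $\iota_i\notin T_i$.

The *size* $N$ is the number of bits needed to list these data. Only transitions of positive probability are listed, with numerators and denominators in binary. An instance is *simple* if all agents have the same initial state and the same single target, and all probabilities belong to $\{0,\frac12,1\}$.

**Strategies and Profiles.** A *coordinated strategy* chooses actions for all agents from their current states and its memory state. The agents then move simultaneously and independently. Both the choice of actions and the memory update may be randomized, and the memory may be infinite. An autonomous *profile* consists of one single-agent strategy for each agent, with independent randomness.

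A strategy is *counting* if it is deterministic and depends only on the current state (or tuple of states) and the number of elapsed steps. A profile is counting if all its strategies are.

**Values.** Let $\mathit{Hit}_i$ be the first time at which agent $i$ is in $T_i$, and put $\mathit{MHit}=\min_i\mathit{Hit}_i$. The infima of $\mathbb E[\mathit{MHit}]$ over coordinated strategies and over profiles are denoted by $\mathit{Val}_{co}$ and $\mathit{Val}_{au}$. Both are at least $1$. *Approximating a value within ratio $\beta$* means solving the promise problem of distinguishing value at most $B$ from value greater than $\beta B$, for a given rational $B$.

A state is *safe* for agent $i$ if some strategy reaches $T_i$ from it almost surely. An enabled action is safe if all its successors are safe. The safe states are computable in polynomial time by the usual almost-sure reachability algorithm. The following basic facts are proved in Appendix A.

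**Lemma 1.** *Put $U=N2^N$.*

* *(a) $\mathit{Val}_{co}$ is attained by a memoryless deterministic strategy and is computable in time $N^{O(k)}$.*
* *(b) $\mathit{Val}_{au}$ is attained by a counting profile. It is the supremum of a sequence of rationals computable from the instance.*
* *(c) Each agent $i$ has a memoryless deterministic strategy, called its fallback, with $\mathbb E[\mathit{Hit}_i]\le U$ from every safe state. In both settings, a finite value is at most $U$.*

## 3 The Complexity of MSSP

We now state the lower bounds and explain the ideas behind them. Full proofs are in the Supplementary Material.

**Coordinated MSSP Problem.** Our main result is the following.

**Theorem 1.** *For every $\delta\in(0,1)$, it is EXPTIME-hard to distinguish simple instances with $\mathit{Val}_{co}\le2$ from simple instances with $\mathit{Val}_{co}\ge2^{N^{1-\delta}}$. In particular, deciding whether $\mathit{Val}_{co}\le B$ is EXPTIME-complete.*

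By Lemma 1(c), the gap is almost the largest possible between finite values. Since $\mathrm P\ne\mathrm{EXPTIME}$, the theorem rules out polynomial-time approximation unconditionally.

In the proof, the agents jointly store the configuration of a verifier, and the controller acts as the prover. Rare delays, as in the introductory example, make inconsistent moves very expensive. The difficulty is that the controller observes the delays, and a delayed agent drops out of the simulation. We therefore give the other agents escape actions. These are cheap once a delay has been seen, but expensive when used earlier.

For fixed $k$, the problem is solvable in polynomial time. The degree of the polynomial must grow linearly with $k$.

**Theorem 2.** *There is $\alpha>0$ such that, for every sufficiently large fixed $k$, no deterministic algorithm decides whether $\mathit{Val}_{co}\le B$ for $k$ agents in time $O(N^{\alpha k})$. This holds for the fixed bound $B=1+2^k/(2^k-1)$.*

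In particular, no algorithm has running time $f(k)\cdot N^{O(1)}$ for any function $f$.

**Autonomous MSSP Problem.** Without coordination, no exact algorithm exists.

**Theorem 3.** *Deciding whether some profile achieves $\mathbb E[\mathit{MHit}]\le B$ is $\Pi^0_1$-complete. Hardness holds for two agents and $B=7/3$. Moreover, there is a two-agent instance in which no finite-memory profile is optimal.*

Here a penalty makes both agents spell the same infinite word. The remaining cost telescopes to the square of a number, which vanishes exactly when the word solves an instance of the infinite Post correspondence problem.

The delays used for Theorem 1 also give a gap in the autonomous setting.

**Theorem 4.** *For every $\delta\in(0,1)$, it is NP-hard to distinguish $\mathit{Val}_{au}\le2$ from $\mathit{Val}_{au}\ge2^{N^{1-\delta}}$, even for two agents and probabilities in $\{0,\frac12,1\}$.*

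The next section supplies the matching upper bound.

## 4 Approximating $\mathit{Val}_{au}$

Finite memory is known to suffice for near-optimal profiles [16]. That construction counts steps, and the relevant horizon can be exponential. We replace the counter by a small randomized clock.

**Theorem 5.** *Let $1/\varepsilon$ be a positive integer.*

* *(a) Every instance has a profile with $\mathbb E[\mathit{MHit}]\le(1+\varepsilon)\mathit{Val}_{au}$ whose number of memory states and total description size are polynomial in $N$ and $1/\varepsilon$.*
* *(b) There is a nondeterministic algorithm, polynomial in $N$, $1/\varepsilon$, and the size of $B$, that accepts if $\mathit{Val}_{au}\le B$ and rejects if $\mathit{Val}_{au}>(1+\varepsilon)B$.*

The rest of this section proves the theorem with $6\varepsilon$ in place of $\varepsilon$, which suffices. We give each agent its own copy of the MDP, with absorbing targets.

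**Checkpoints.** Put
$$t_0=0,\qquad \Delta_j=\max\{1,\lfloor\varepsilon t_j\rfloor\},\qquad t_{j+1}=t_j+\Delta_j .$$
Let $J$ be least with $t_J\ge U/\varepsilon$. Then $J=O(\varepsilon^{-1}\log(U/\varepsilon))$. If an integer $h$ satisfies $t_j<h\le t_{j+1}$, then $t_{j+1}\le(1+\varepsilon)h$. Hence, for all integers $h\ge0$,
$$\sum_{j<J}\Delta_j\,[h>t_j]\le(1+\varepsilon)h. \tag{1}$$
Let $\rho$ be the largest power of $1/2$ with $k\rho\le(\varepsilon/(6t_J))^2$.

**Randomized Clocks.** A *clock* is a chain of states divided into stages $0,\ldots,J-1$. In each step, it advances from its current state $c$ with probability $p_c$ and otherwise stays. For an integer $n$ chosen below, the stages are as follows.

* If $\Delta_j\le n$, stage $j$ has $\Delta_j$ states with $p_c=1$.
* Otherwise, it has $n$ states with $p_c=p=n/((1+\varepsilon/2)\Delta_j)$.

Let $\theta_j$ be the time at which the first $j$ stages are completed. Call the clock *accurate* if $t_j\le\theta_j\le(1+\varepsilon)t_j$ for all $j\le J$.

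If a stage of the second kind lasts less than $\Delta_j$ steps, then a binomial variable with mean $p\Delta_j\le(1-\varepsilon/3)n$ is at least $n$. If it lasts more than $(1+\varepsilon)\Delta_j$ steps, then a binomial variable with mean at least $(1+\varepsilon/3)n-1$ is less than $n$. For $n\ge12/\varepsilon$, Chernoff's inequality bounds both probabilities by $e^{-\Omega(\varepsilon^2n)}$. We can therefore choose $n=O(\varepsilon^{-2}\log(J/\rho))$ so that the clock is accurate with probability at least $1-\rho$.

The clock has polynomially many states. Since $\theta_J$ is a sum of independent geometric variables, we also have
$$\mathbb E[\theta_J^2]\le2\,\mathbb E[\theta_J]^2\le9t_J^2. \tag{2}$$

**Certificates.** A *certificate* consists of an agent $i_0$ whose initial state is safe, and of numbers $b_{ij}\in[0,1]$ for all agents $i$ and $0\le j\le J$. The numbers are multiples of $\rho$, and $b_{i0}=1$. We restrict the MDP of agent $i_0$ to its safe states and safe actions.

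Let $Q$ be the substochastic transition matrix of the clock, and let $c_0$ be its first state. For each agent $i$, consider the following linear constraints on variables $y(s,c,a)\ge0$, where $a$ is enabled in $s$:
$$\sum_a y(s',c',a)=[(s',c')=(\iota_i,c_0)]+\sum_{s,c,a}y(s,c,a)P(s,a,s')Q(c,c'), \tag{3}$$
$$\sum_{s,a}y(s,c_j,a)\,p_{c_j}\sum_{s'\notin T_i}P(s,a,s')\le b_{ij}\qquad(1\le j\le J). \tag{4}$$
Here (3) ranges over all $(s',c')$, and $c_j$ in (4) is the last state of stage $j-1$. The certificate is *valid* if these constraints are feasible for every agent. Validity is decidable in polynomial time.

Run any strategy alongside the clock. The expected numbers of uses of the triples $(s,c,a)$ are finite and satisfy (3). For these numbers, the left side of (4) equals $\Pr[\mathit{Hit}_i>\theta_j]$.

Conversely, take a solution $y$. Use the clock as memory, and in $(s,c)$ play $a$ with probability proportional to $y(s,c,a)$, choosing arbitrarily if all these numbers vanish. The resulting chain on pairs $(s,c)$ is transient, so its equations for expected visit counts have a unique solution. By (3), that solution is $\sum_a y(s,c,a)$. Hence this strategy satisfies $\Pr[\mathit{Hit}_i>\theta_j]\le b_{ij}$.

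Define the *cost* of a certificate by
$$\Phi=(1+\varepsilon)\sum_{j<J}\Delta_j\prod_i b_{ij}+U\prod_i b_{iJ}+\varepsilon .$$

**From Certificates to Profiles.** Given a valid certificate, choose solutions of (3)–(4) of polynomial bit size. Each agent plays the corresponding strategy with its own independent clock, whose times we denote by $\theta_{i,j}$. When its clock expires, agent $i_0$ switches to its fallback, and any other agent switches to an arbitrary memoryless deterministic strategy. This profile has polynomial size. We claim that $\mathbb E[\mathit{MHit}]\le\Phi$.

Let $E_j$ be the event that $\mathit{Hit}_i>\theta_{i,j}$ for all $i$. By independence, $\Pr[E_j]\le\prod_i b_{ij}$. Let $\mathit{Bad}$ be the event that some clock is inaccurate, and put $Z=\max\{0,\mathit{Hit}_{i_0}-\theta_{i_0,J}\}$. Then
$$\mathit{MHit}\le(1+\varepsilon)\sum_{j<J}\Delta_j[E_j]+Z\,[E_J]+(\theta_{i_0,J}+Z)[\mathit{Bad}]. \tag{5}$$
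Indeed, if all clocks are accurate and $j$ is the first index for which $E_j$ fails, then $\mathit{MHit}\le(1+\varepsilon)t_j$. In the remaining cases, use $\mathit{MHit}\le\theta_{i_0,J}+Z$.

Conditionally on the other agents' runs and on the history of agent $i_0$ up to time $\theta_{i_0,J}$, the expectation of $Z$ is at most $U$. So the second term of (5) has expectation at most $U\prod_i b_{iJ}$. By (2) and the Cauchy–Schwarz inequality, the third has expectation at most $3t_J\sqrt{k\rho}+Uk\rho\le\varepsilon$. This proves the claim.

**From Profiles to Certificates.** Suppose $V=\mathit{Val}_{au}$ is finite, and take an optimal profile. Since
$$\prod_i\Pr[\mathit{Hit}_i=\infty]=\Pr[\mathit{MHit}=\infty]=0,$$
some agent $i_0$ reaches its target almost surely. This agent uses only safe states and actions.

Run an independent clock alongside each agent, and let $b_{ij}$ be $\Pr[\mathit{Hit}_i>\theta_j]$ rounded up to a multiple of $\rho$. This certificate is valid, and $b_{ij}\le\Pr[\mathit{Hit}_i>t_j]+2\rho$. As all factors lie in $[0,1]$,
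$$\prod_i b_{ij}\le\Pr[\mathit{MHit}>t_j]+2k\rho .$$
Using (1), Markov's inequality, and $V\ge1$, we obtain
$$\Phi\le(1+\varepsilon)^2V+\frac{UV}{t_J}+6k\rho t_J+\varepsilon\le(1+6\varepsilon)V .$$

Together, the two constructions prove (a), which is trivial when $V=\infty$. For (b), guess a certificate and accept if it is valid and $\Phi\le(1+6\varepsilon)B$. ∎

## 5 Conclusions

Autonomy and coordination compare differently for exact and approximate optimization. The exact autonomous problem is undecidable, but its approximation has short certificates. The coordinated problem is decidable, but even very coarse approximation is EXPTIME-complete. Our gap constructions rely on rare, very long delays, so it is natural to ask which ratios are achievable when all expected travel times are polynomially bounded.

## References

1. A. Adachi, S. Iwata, T. Kasai. Some combinatorial game problems require $\Omega(n^k)$ time. *J. ACM* 31, 1984.
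2. E. Altman. *Constrained Markov Decision Processes.* Chapman & Hall/CRC, 1999.
3. S. Asmussen, F. Avram, M. Usabel. Erlangian approximations for finite-horizon ruin probabilities. *ASTIN Bulletin* 32, 2002.
4. N. Balaji, S. Kiefer, P. Novotný, G. A. Pérez, M. Shirmohammadi. On the complexity of value iteration. *ICALP*, 2019.
5. R. Becker, S. Zilberstein, V. Lesser, C. V. Goldman. Solving transition independent decentralized Markov decision processes. *JAIR* 22, 2004.
6. V. D. Blondel, V. Canterini. Undecidable problems for probabilistic automata of fixed dimension. *Theory Comput. Syst.* 36, 2003.
7. J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry.* Springer, 1998.
8. A. K. Chandra, D. C. Kozen, L. J. Stockmeyer. Alternation. *J. ACM* 28, 1981.
9. A. Condon, J. Feigenbaum, C. Lund, P. Shor. Random debaters and the hardness of approximating stochastic functions. *SIAM J. Comput.* 26, 1997.
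10. L. Devroye. *Non-Uniform Random Variate Generation.* Springer, 1986.
11. S. Dube. Undecidable problems in fractal geometry. *Complex Systems* 7, 1993.
12. O. Finkel. The exact complexity of the infinite Post Correspondence Problem. *Inform. Process. Lett.* 115, 2015.
13. L. Fortnow, C. Lund. Interactive proof systems and alternating time-space complexity. *Theoret. Comput. Sci.* 113, 1993.
14. C. V. Goldman, S. Zilberstein. Decentralized control of cooperative systems: categorization and complexity analysis. *JAIR* 22, 2004.
15. S. Goldwasser, Y. T. Kalai, G. N. Rothblum. Delegating computation: interactive proofs for Muggles. *STOC*, 2008.
16. M. Jonáš, A. Kučera, V. Kůr, J. Mačák, V. Řehák. Multiagent stochastic shortest path problem. arXiv:2605.06056, 2026.
17. C. Lusena, J. Goldsmith, M. Mundhenk. Nonapproximability results for partially observable Markov decision processes. *JAIR* 14, 2001.
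18. C. Lund, L. Fortnow, H. Karloff, N. Nisan. Algebraic methods for interactive proof systems. *J. ACM* 39, 1992.
19. O. Madani, S. Hanks, A. Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artif. Intell.* 147, 2003.
20. K. Ruohonen. Reversible machines and Post's correspondence problem for biprefix morphisms. *J. Inform. Process. Cybernet. (EIK)* 21, 1985.
21. *The complete computational complexity of discounted robust Markov decision processes.* arXiv:2612.22698, 2026.

# Supplementary Material

## A Proof of Lemma 1

Part (a) is Theorem 1 of [16], obtained by solving the shortest path linear program of the product MDP.

For (b), make each agent's targets absorbing. Let $v_h$ be the minimum of $\mathbb E[\min\{\mathit{MHit},h\}]$ over the finitely many counting profiles for $h$ steps. This is a computable rational. For every profile,
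$$\mathbb E[\min\{\mathit{MHit},h\}]=\sum_{t<h}\prod_i\Pr[\mathit{Hit}_i>t].$$
With the other strategies fixed, minimizing this expression is a finite-horizon MDP problem for the remaining agent. Backward induction gives a counting solution. Replacing the strategies one by one shows that $v_h\le\mathit{Val}_{au}$.

Put $v=\sup_h v_h$. The finite counting profiles with truncated cost at most $v$ form an infinite, finitely branching tree under extension. König's lemma gives an infinite branch. By monotone convergence, this branch is a counting profile with $\mathbb E[\mathit{MHit}]\le v\le\mathit{Val}_{au}$.

For (c), every safe state has a path to $T_i$ that uses only safe actions. The fallback plays the first action of a shortest such path. From any safe state, it then has a path to $T_i$ consisting of at most $N$ distinct transitions. The product of their probabilities is at least $2^{-N}$. The fallback does not leave the safe states before reaching $T_i$, so $\mathbb E[\mathit{Hit}_i]\le N2^N$. Hence both values are at most $U$ if some initial state is safe.

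Otherwise, let $f_i(s)$ be the minimum probability of never reaching $T_i$ from $s$. This minimum is attained, so $f_i(\iota_i)>0$ for all $i$. Under any coordinated strategy, the product of the $f_i$ at the agents' positions, stopped at $\mathit{MHit}$, is a submartingale in $[0,1]$ that vanishes at $\mathit{MHit}$. Thus $\Pr[\mathit{MHit}>t]\ge\prod_i f_i(\iota_i)$ for all $t$, and both values are infinite. ∎

## B Proof of Theorem 1

Membership in EXPTIME follows from Lemma 1(a). For hardness, we first describe the verifiers to be simulated. We then give a normalization lemma, and finally the reduction.

**Verifiers.** A *verifier* is a Turing machine with control states $Q$, an alphabet $\Gamma$ of size at least two, and one tape of $s$ cells, initially holding the input. In each step it receives a bit from a *prover*, who sees all configurations so far. The control state, the scanned symbol, and this bit determine the symbol written, the head movement, and two possibly equal successor states. A fair coin chooses between the two. In the states $\mathit{acc}$ and $\mathit{rej}$, the verifier has halted and idles forever.

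The next lemma is due to Fortnow and Lund [13]. We include a proof of the form we need, using sum-checking [18] one layer at a time, as in [15].

**Lemma 2.** *Every $L\in\mathrm{EXPTIME}$ has a verifier that, on inputs $x$ of length $n$, uses $s=n^{O(1)}$ cells and always halts within $H=2^{n^{O(1)}}$ steps. If $x\in L$, some prover makes it accept with probability $1$. If $x\notin L$, every prover makes it accept with probability at most $1/2$.*

*Proof.* View a deterministic one-tape machine for $L$ as a cellular automaton over a fixed alphabet $\Lambda$. For a suitable $w=n^{O(1)}$, its configurations are maps $c_t:\mathbb Z_{2^w}\to\Lambda$ with
$$c_{t+1}(z)=f(c_t(z-1),c_t(z),c_t(z+1)),$$
and $x\in L$ iff $c_{2^w}(0)$ is a designated accepting symbol. Identify $\mathbb Z_{2^w}$ with $\{0,1\}^w$.

Let $K$ be the least power of two with $K\ge16w2^w$, and let $\mathbb F$ be a prime field with $K<|\mathbb F|<2K$. Random field elements are drawn uniformly from $\{0,\ldots,K-1\}$. Identify symbols with the unit vectors of $\mathbb F^\Lambda$. We use three kinds of polynomials:

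* $X_t:\mathbb F^w\to\mathbb F^\Lambda$ is the multilinear extension of $c_t$;
* $\hat f:(\mathbb F^\Lambda)^3\to\mathbb F^\Lambda$ is the trilinear extension of $f$;
* $W(z,u)$ is the multilinear extension of the predicate $u=(z-1,z,z+1)$, where $u=(u^1,u^2,u^3)$.

Both $X_0$ and $W$ can be evaluated in polynomial space by the interpolation formula. Moreover,
$$X_{t+1}(z)=\sum_{u\in\{0,1\}^{3w}}W(z,u)\,\hat f(X_t(u^1),X_t(u^2),X_t(u^3)),$$
because both sides are multilinear in $z$ and agree on $\{0,1\}^w$. The summand has degree at most two in each coordinate of $u$.

The verifier starts with the claim that $X_{2^w}(0)$ is the accepting symbol. It reduces a claim $X_{t+1}(z)=v$ to a claim about $X_t$ as follows.

1. It treats the $3w$ coordinates of $u$ in turn. The prover sends an $\mathbb F^\Lambda$-valued polynomial $g$ of degree at most two. This is claimed to be the sum over the later coordinates, as a function of the current one. The verifier checks that $g(0)+g(1)=v$, fixes the coordinate to a random $\xi$, and replaces $v$ by $g(\xi)$.
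2. Now $u$ is fixed. Let $\gamma:\mathbb F\to\mathbb F^w$ be the curve of degree at most two with $\gamma(i)=u^i$ for $i=1,2,3$. The prover sends a polynomial $g$ of degree at most $2w$, claimed to be $X_t\circ\gamma$. The verifier checks that $v=W(z,u)\hat f(g(1),g(2),g(3))$. It then draws $\xi$ and adopts the claim $X_t(\gamma(\xi))=g(\xi)$.

The final claim about $X_0$ is checked directly, and the verifier accepts iff all checks succeed. Each message has polynomial length and is stored in full before the next random element is drawn. The space and time bounds follow.

If $x\in L$, the true polynomials pass all checks. If the current claim is false, a polynomial that passes the check differs from the true one. The next claim is then true with probability at most the degree bound divided by $K$. So for $x\notin L$, the acceptance probability is at most $2^w(6w+2w)/K\le1/2$. ∎

**Components of a Verifier.** Let $2\le k\le s+1$. We split a verifier into MDPs $C_0,\ldots,C_{k-1}$ with the common set of *moves*
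$$A=Q\times\{1,\ldots,s\}\times\Gamma\times\{0,1\}.$$
Note that $|A|>k$. A move $(e,h,\gamma,b)$ names a control state, a head position, a scanned symbol, and a prover bit.

* $C_0$ stores the control state and head position. It enables the moves that name them correctly, and updates them as the verifier does.
* $C_1,\ldots,C_{k-1}$ store the contents of blocks of at most $\lceil s/(k-1)\rceil$ cells that partition the tape. A block enables $(e,h,\gamma,b)$ unless it contains cell $h$ and that cell does not hold $\gamma$. If it contains cell $h$, it rewrites that cell as the verifier does. Otherwise it is unchanged.

In any configuration, exactly two moves are enabled in all components, one for each prover bit. Playing such a move in all components performs one step of the verifier.

**Normalization.** The next lemma lets us use very small probabilities freely.

**Lemma 3.** *Fix $\delta\in(0,1)$ and $c=\lceil4/\delta\rceil$. Let $R$ be a sufficiently large integer, and put $r=R^c$. Let $I$ be an instance with $2\le k\le R$ agents, a single common target $\tau$, and at most $R$ transitions, whose probabilities are multiples of $2^{-Rr}$. In time $R^{O(1)}$, one can construct an instance $I'$ with $k$ agents, target $\tau$, and probabilities in $\{0,\frac12,1\}$ such that, in both settings,*
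$$\mathit{Val}(I)\le2^R\ \Rightarrow\ \mathit{Val}(I')\le2,\qquad
\mathit{Val}(I)\ge2^{r-R}\ \Rightarrow\ \mathit{Val}(I')\ge2^{N^{1-\delta}},$$
*where $N$ is the size of $I'$. If $I$ has a common initial state, so does $I'$.*

*Proof.* Put $D=Rr$. We replace each step by exactly $D$ coin tosses, using standard sampling from random bits [10]. For a distribution with $d$ successors, partition $[0,1)$ into $d$ half-open intervals of the corresponding lengths. The tosses reveal the binary digits of a uniform point.

After any number of tosses, the current dyadic interval either lies within one part or has one of the $d-1$ inner endpoints in its interior. In the first case we remember only the part. So $2d$ auxiliary states per toss suffice, and after $D$ tosses the successor is determined. Auxiliary states offer no choice. Counting strategies of the two instances therefore correspond, and by Lemma 1 both values are multiplied by exactly $D$.

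Next, let $\ell$ be least with $2^{k\ell}\ge2^{R+1}D$. Before each distinct initial state, put a chain of $\ell$ steps, each of which leads to $\tau$ with probability $1/2$. The resulting instance satisfies
$$\mathit{Val}(I')=\sum_{t<\ell}2^{-kt}+2^{-k\ell}D\cdot\mathit{Val}(I).$$
In the first case, this is at most $4/3+1/2<2$. In the second, it is at least $2^{r-3R-1}$.

There are $O(R^2r)$ transitions, so $N\le R^{c+3}$ for large $R$. By the choice of $c$, we get $N^{1-\delta}\le R^{c-1}\le r-3R-1$. ∎

**The Reduction.** Fix $L\in\mathrm{EXPTIME}$ and an input $x$. Split the verifier of Lemma 2 into $k=s+1$ components, each of polynomial size.

A *label* is an element of $\mathbb Z_k\times A$. We identify the labels with the numbers $1,\ldots,m$, where $m=k|A|$. There are two kinds of actions, each of which *blocks* certain labels:

* For $i\in\mathbb Z_k$ and $a\in A$, the action $\mathit{play}(i,a)$ blocks $(i,a)$ and all labels $(i-1,a')$ with $a'\ne a$.
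* For a label $j$, the action $\mathit{esc}(j)$ blocks only $j$.

Call a $k$-tuple of these actions *regular* if it is a permutation of $\mathit{play}(0,a),\ldots,\mathit{play}(k-1,a)$ for one move $a$.

**Claim.** *A $k$-tuple blocks every label iff it is regular.*

*Proof.* A regular tuple with move $a$ blocks $(i,a)$ by $\mathit{play}(i,a)$, and blocks every other $(i,a')$ by $\mathit{play}(i+1,a)$.

Conversely, suppose that all labels are blocked. If no action has the form $\mathit{play}(i+1,\cdot)$, then each action blocks at most one of the $|A|>k$ labels $(i,\cdot)$, a contradiction. So the tuple consists of exactly one action $\mathit{play}(i,a_i)$ for each $i$. The label $(i,a_{i+1})$ can then be blocked only by $\mathit{play}(i,a_i)$, which forces $a_i=a_{i+1}$. ∎

Let $q$ be a small power of $1/2$, fixed below. The states of the instance $I$ are the common initial state $\iota$, the absorbing target $\tau$, *waiting states* $w_1,\ldots,w_m$, and the disjoint union of the components' states. The accepting states of $C_0$ are identified with $\tau$. The transitions are as follows.

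* The action $\mathit{play}(i,a)$ is enabled wherever $C_i$ enables $a$, except in the halting states of $C_0$. For this action, $\iota$ behaves as a copy of the initial state of $C_i$.
* All escape actions are enabled in $\iota$ and in every component state other than $\tau$.
* An action of either kind leads to $w_j$ with probability $q^j$, for every label $j$ that it does not block. In this case we say that the agent is *delayed*.
* With the remaining probability, $\mathit{play}(i,a)$ performs the move $a$ in $C_i$, and $\mathit{esc}(j)$ leads to $\tau$.
* A waiting state $w_j$ has one action. It leads to $\tau$ with probability $q^{kj+1}$ and otherwise stays in $w_j$.

The number of transitions is polynomial and does not depend on $q$. Choose a polynomially bounded $R$, large enough for Lemma 3, that exceeds this number and satisfies
$$R\ge km+1,\qquad 2^R\ge H+1+H(2m)^k .$$
Put $r=R^c$ and $q=2^{-r}$. All probabilities are then multiples of $2^{-Rr}$, and $q\le2^{-R}\le1/(4kH)$. A single action causes a delay with probability at most $2q$.

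**Inputs in $L$.** The controller plays regular tuples, following a prover that always achieves acceptance. If no agent is delayed, $\tau$ is reached within $H$ steps. After the first step in which some agents are delayed, the controller picks one of them, say in $w_j$. All undelayed agents then play $\mathit{esc}(j)$.

By time $H+1$, either $\tau$ has been reached or all agents are in waiting states $w_{j_1},\ldots,w_{j_k}$. In the latter case, the labels are not all equal. If all agents were delayed simultaneously, this follows from the Claim. Otherwise, it follows from the choice of the escape action. Consequently,
$$j_1+\cdots+j_k\ge k\min_i j_i+1. \tag{6}$$

Fix the step of the first delay, the set of agents delayed in that step, and the labels $j_1,\ldots,j_k$. There are at most $H2^km^k$ such choices. Each occurs with probability at most $q^{j_1+\cdots+j_k}$, and the expected remaining time is then at most $q^{-k\min_i j_i-1}$. By (6), the product of these two quantities is at most one. Hence
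$$\mathit{Val}_{co}(I)\le H+1+H(2m)^k\le2^R .$$

**Inputs outside $L$.** Fix an optimal memoryless deterministic strategy. Consider the *ideal process*, in which this strategy is followed with delays switched off. Stop it upon acceptance or just before the first irregular tuple.

Until it stops, the ideal process is a run of the verifier with some prover, which we extend arbitrarily afterwards. No regular tuple is enabled after rejection. By Lemma 2, with probability at least $1/2$ the ideal process therefore stops at an irregular tuple, after at most $H$ steps and without visiting $\tau$.

In $I$, each of these histories has at least $(1-2q)^{kH}\ge1/2$ times its ideal probability. So with probability at least $1/4$, an irregular tuple is played before any delay or arrival.

By the Claim, this tuple leaves some label $j$ unblocked. With probability $q^{kj}$, all agents then enter $w_j$. From there, the expected time to the first arrival is at least $1/(kq^{kj+1})$. Thus
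$$\mathit{Val}_{co}(I)\ge\frac1{4kq}\ge2^{r-R}.$$
Lemma 3 now produces the required simple instance. ∎

## C Proof of Theorem 2

We first show that MSSP expresses discounted pairwise costs exactly. The same lemma is used for Theorem 3.

**Lemma 4.** *Let $k\ge2$, and let $C_0,\ldots,C_{k-1}$ be MDPs with rational initial distributions. Let $Y_i$ be the set of enabled state-action pairs of $C_i$, and let $c_i:Y_0\times Y_i\to[-1,1]$ be rational for $1\le i<k$. Put*
$$\kappa=2^k,\qquad m=(k-1)|Y_0|,\qquad \lambda=\kappa^{-2m-1},\qquad \eta=\kappa^{-2m}/3 .$$
*One can construct in polynomial time a $k$-agent instance whose counting strategies and profiles correspond to those for $C_0,\ldots,C_{k-1}$, such that*
$$\mathbb E[\mathit{MHit}]=1+\frac{\kappa}{\kappa-1}+\eta^2\sum_{t\ge0}\lambda^t\,\mathbb E\Big[\sum_{i=1}^{k-1}c_i(y_{0,t},y_{i,t})\Big]. \tag{7}$$
*Here $y_{i,t}$ is the state-action pair used in $C_i$ at time $t$.*

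*Proof.* Number the pairs $(i,x)$ with $1\le i<k$ and $x\in Y_0$ by $z=1,\ldots,m$. If $(i,x)$ has number $z$, then for both $j\in\{2z-1,2z\}$ put
$$f_{0,j}(y)=[y=x],\qquad f_{i,j}(y)=\frac{c_i(x,y)}{\kappa^{2z-1}+\kappa^{2z}} .$$
All other functions $f_{i',j}$, including those with $j=0$ or $j=2m+1$, are zero. Define
$$u_{i,j}(y)=2^{-j}\big(1+(-\kappa)^j\eta f_{i,j}(y)\big).$$
The second factor lies in $[2/3,4/3]$. Hence $u_{i,j}(y)$ is nonincreasing in $j$, going from $1$ at $j=0$ to $2^{-2m-1}$ at $j=2m+1$.

In its first step, agent $i$ samples the initial distribution of $C_i$. Each subsequent step of $C_i$ with pair $y$ is replaced by a block of $2m+1$ steps, in which only the first involves a choice. Step $j$ of the block continues with probability $u_{i,j}(y)/u_{i,j-1}(y)$ and otherwise leads to a new common target. An agent that completes the block moves to a successor drawn as in $C_i$.

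All agents complete a block with probability $\lambda$, whatever their choices. Therefore, for $0\le j\le2m$,
$$\Pr[\mathit{MHit}>1+t(2m+1)+j]=\lambda^t\,\mathbb E\Big[\prod_{i'}u_{i',j}(y_{i',t})\Big].$$
If $j$ belongs to the pair $(i,x)$, the product equals
$$\kappa^{-j}+(-1)^j\eta\,(f_{0,j}+f_{i,j})+\kappa^j\eta^2f_{0,j}f_{i,j},$$
with the arguments omitted. Add the two values of $j$ that belong to $(i,x)$. The middle terms cancel, and the last terms sum to $\eta^2[y_{0,t}=x]\,c_i(x,y_{i,t})$. Summing over all $j$ and $t$, and adding $\Pr[\mathit{MHit}>0]=1$, gives (7). ∎

By the time hierarchy theorem, there is a language $L$ decidable in time $2^{O(n)}$ but not in time $O(2^n)$. Deterministic time $2^{O(n)}$ equals alternating space $O(n)$ [8]. So $L$ has an alternating linear-space machine, which halts on all branches once a step counter is added.

Treat existential choices as prover bits and universal choices as coin tosses. This gives a verifier with $s=O(n)$ such that $x\in L$ iff some prover achieves acceptance with probability one. Such a prover can be chosen to depend only on the current configuration.

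Fix $k$, and split this verifier into $k$ components as in Appendix B. Let $c_i(y_0,y_i)=1$ if the moves in $y_0$ and $y_i$ differ or the control state in $y_0$ is $\mathit{rej}$. Otherwise let it be $0$. The sum in (7) is nonnegative. It vanishes iff, almost surely, all components always play the same move and never reject. Since the value is attained,
$$x\in L\iff\mathit{Val}_{co}\le1+\frac{2^k}{2^k-1}.$$

The components have total size $n^{O(1)}2^{O(n/k)}$. Hence there is a constant $d$, independent of $k$, such that the size of the instance and its construction time are at most $2^{dn/k}$ for all sufficiently large $n$. Put $\alpha=1/(2d)$. For $k\ge2d$, an $O(N^{\alpha k})$ algorithm would decide $L$ in time $O(2^{n/2})$, a contradiction. ∎

## D Proof of Theorem 3

By Lemma 1(b), a profile with $\mathbb E[\mathit{MHit}]\le B$ exists iff every term of a computable sequence of rationals is at most $B$. So the problem belongs to $\Pi^0_1$.

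For hardness, we use the *infinite Post correspondence problem*. Its input is a finite alphabet $\Sigma$ and two morphisms $g,h:\Sigma^*\to\{0,1\}^*$ that map letters to nonempty words. It asks whether $g(w)=h(w)$ for some infinite word $w$. This problem is undecidable [20] and $\Pi^0_1$-complete [12].

**The Construction.** We apply Lemma 4 with $k=2$. The actions of both MDPs are the letters of $\Sigma$, all enabled everywhere. The MDP $C_0$ has three states, so $\lambda=4^{-6|\Sigma|-1}$ is known in advance.

For a finite or infinite binary word $u=u_1u_2\cdots$, put
$$\langle u\rangle=(1-\lambda)\sum_i u_i\lambda^{i-1}.$$
For finite $u$, we have $0\le\langle u\rangle\le1-\lambda^{|u|}$ and $\langle uv\rangle=\langle u\rangle+\lambda^{|u|}\langle v\rangle$. Since $\lambda<1/2$, distinct infinite words have distinct values.

Both MDPs have states named $g$ and $h$, and start in each with probability $1/2$. All their other states are absorbing. Let $e\in\{g,h\}$ and $a\in\Sigma$.

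* $C_0$ has states $g,h,\bot$. Action $a$ stays in $e$ with probability $\lambda^{|e(a)|-1}$ and otherwise leads to $\bot$.
* $C_1$ has states $g,h,g',h',\bot$. Action $a$ stays in $e$ with probability $\lambda^{|e(a)|}$, leads to $e'$ with probability $\langle e(a)\rangle$, and otherwise leads to $\bot$.

Define $\varphi$ on $Y_0$ and $\psi$ on $Y_1$ by
$$\varphi(g,a)=\psi(g,a)=\langle g(a)\rangle,\qquad \varphi(h,a)=\psi(h,a)=-\langle h(a)\rangle,$$
$$\psi(g',a)=2,\qquad \psi(h',a)=-2,\qquad \varphi(\bot,a)=\psi(\bot,a)=0 .$$
The cost function is
$$c_1((s,a),(s',b))=\frac{\varphi(s,a)\psi(s',b)+14\,[a\ne b]}{16}\in[-1,1].$$
For a counting profile $\pi$, let $G(\pi)$ be $16$ times its expected discounted cost. By (7),
$$\mathbb E_\pi[\mathit{MHit}]=\frac73+\frac{\eta^2}{16}\,G(\pi).$$

**Profiles That Spell a Word.** For $w=w_0w_1\cdots$, let $\pi_w$ be the profile in which both agents play $w_t$ at time $t$. Put
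$$F_t=\langle g(w_0\cdots w_{t-1})\rangle-\langle h(w_0\cdots w_{t-1})\rangle,\qquad F(w)=\langle g(w)\rangle-\langle h(w)\rangle .$$

Write $u=e(w_0\cdots w_{t-1})$. At time $t$, the MDP $C_0$ is in $e$ with probability $\lambda^{|u|-t}/2$. The MDP $C_1$ is in $e$ with probability $\lambda^{|u|}/2$ and in $e'$ with probability $\langle u\rangle/2$. Hence
$$\lambda^t\,\mathbb E[\varphi(y_{0,t})]=\frac{F_{t+1}-F_t}{2},\qquad \mathbb E[\psi(y_{1,t})]=\frac{F_{t+1}+F_t}{2}.$$
The agents are independent and $F_0=0$, so
$$G(\pi_w)=\sum_{t\ge0}\frac{F_{t+1}^2-F_t^2}{4}=\frac{F(w)^2}{4}. \tag{8}$$

**Arbitrary Profiles.** Let $\pi$ be a counting profile. Denote the two actions at time $t$ by $a_t$ and $b_t$, and put $d_t=\Pr[a_t\ne b_t]$. Let $w_t$ be a most likely value of $a_t$. By independence,
$$1-d_t=\sum_{a\in\Sigma}\Pr[a_t=a]\Pr[b_t=a]\le\Pr[a_t=w_t].$$
Thus $\Pr[a_t\ne w_t]\le d_t$, and consequently $\Pr[b_t\ne w_t]\le2d_t$.

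Couple $\pi$ with $\pi_w$ so that their runs agree until an agent deviates from $w$. The state-action pairs at time $t$ then differ with probability at most $3\sum_{t'\le t}d_{t'}$. Since $|\varphi\psi|\le2$,
$$G(\pi)-G(\pi_w)\ge\sum_t\lambda^t\Big(14d_t-12\sum_{t'\le t}d_{t'}\Big)=\Big(14-\frac{12}{1-\lambda}\Big)\sum_t\lambda^td_t\ge0 .$$
By Lemma 1(b), some $\pi_w$ is therefore optimal among all profiles. By (8), $\mathit{Val}_{au}\le7/3$ iff $g(w)=h(w)$ for some infinite $w$. This proves $\Pi^0_1$-hardness.

**Infinite Memory.** In the constructed instances, every profile reaches the target with a fixed positive probability in each block. The expected hitting times of a finite-memory profile are therefore the unique solution of a finite linear system. For each memory size, the existence of a profile with cost at most $7/3$ is thus expressible in the first-order theory of the reals, which is decidable by Tarski's theorem (see [7]).

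If every constructed instance had a finite-memory optimal profile, trying all memory sizes would semidecide the infinite Post correspondence problem. This contradicts its $\Pi^0_1$-completeness. ∎

## E Proof of Theorem 4

We reduce from 3-SAT. By repeating clauses and adding unused variables, assume that there are $n$ clauses and $n$ variables, where $n$ is a power of two. Number the literals $1,\ldots,2n$.

In its first step, agent 1 moves to a uniformly random clause. It then chooses a literal of that clause, declaring it true. Agent 2 moves to a uniformly random variable. It then chooses one of the two literals of that variable, declaring it false.

Choosing literal $j$ leads to a waiting state $w_j$ with probability $q^j$, and otherwise to the common target $\tau$. In each step, $w_j$ leads to $\tau$ with probability $q^{2j+1}$ and otherwise to itself.

Choose $R=O(n)$, large enough for Lemma 3, that exceeds both $4n+1$ and the number of transitions. Put $r=R^c$ as in that lemma, and $q=2^{-r}$. All probabilities are multiples of $2^{-Rr}$.

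Suppose the formula is satisfiable, and let both agents follow one satisfying assignment. They always choose distinct literals $j,j'$. Conditionally on these choices, the expected time of the first arrival is at most
$$2+q^{j+j'}\,q^{-2\min\{j,j'\}-1}\le3 .$$
Hence $\mathit{Val}_{au}\le3\le2^R$.

Suppose the formula is unsatisfiable, and take an optimal counting profile. The choices of agent 2 define an assignment, which falsifies some clause. The literal $j$ that agent 1 chooses in this clause is also chosen by agent 2 at the corresponding variable. This clause and this variable are drawn with probability $1/n^2$. Therefore
$$\mathit{Val}_{au}\ge\frac1{n^2}\cdot q^{2j}\cdot\frac1{2q^{2j+1}}=\frac1{2n^2q}\ge2^{r-R}.$$
Lemma 3 completes the reduction. ∎
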